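# Can an Algorithm Build a Tree-Like Universal Model Whenever There Is One? Its Very Existence Is Σ¹₁-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of existential rules is a bounded treewidth set (*bts*), in the model-theoretic sense, if it has a universal model of finite treewidth with every database. Larroque and Manière showed, by a reduction from the halting problem, that recognizing *bts* stays undecidable within a recognizable class of rule sets whose conjunctive query entailment is decidable. We ask how undecidable it is, and whether the promised models can be computed. We prove that membership in model-theoretic *bts* is $\Sigma^1_1$-complete, even within such a class and with predicates of arity at most two. We also obtain a *bts* rule set and a three-atom database for which no universal model of finite treewidth is recursively enumerable, or even hyperarithmetical.

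## 1 Introduction

Existential rules allow a database to be queried together with an ontology describing its domain. The central problem, entailment of Boolean conjunctive queries (BCQs), is undecidable [Beeri and Vardi, 1981]. Two of the usual remedies constrain the *universal models* of the knowledge base, which are the models that map homomorphically into all others.

First, one can ask for a finite universal model. The core chase finds such a model whenever it exists [Deutsch et al., 2008], so on a given knowledge base this property is semi-decidable.

Second, one can ask for a universal model of finite treewidth. Rule sets that have one with every instance are called *bts*, and their BCQ entailment problem is decidable [Baget et al., 2011a; Calì et al., 2013]. Here the core chase is no longer adequate. Baget, Mugnier and Rudolph [2023] showed that having such a model and having a core chase sequence of bounded treewidth are incomparable properties.

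Both properties define *abstract* classes, meaning that membership is undecidable. Larroque and Manière [2026] proved that they remain undecidable inside a *concrete* (that is, recognizable) class with decidable BCQ entailment. In their class, however, being *bts* coincides with chase termination and with the halting of a counter machine, so it is still semi-decidable.

Is that the true difficulty of *bts* when entailment is decidable? And could some other procedure do for tree-like universal models what the core chase does for finite ones? The answer to both questions is no.

**Theorem 1.** *Let* bts *be defined by the existence of universal models of finite treewidth. There is a concrete class $\mathcal C$ of rule sets, with predicates of arity at most two, such that:*

1. *Membership in* bts *is $\Sigma^1_1$-complete, both within $\mathcal C$ and among all rule sets.*
2. *For some* bts *rule set in $\mathcal C$ and some instance with three atoms, no universal model of finite treewidth is hyperarithmetical.*
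3. *BCQ entailment is decidable in $\mathcal C$.*

By Point 1, no arithmetical condition characterizes *bts*. This excludes, for example, every condition of the form "on each instance, the finite stages of this computable chase procedure have bounded treewidth". The name *bts* is sometimes given to such chase-based classes, and Theorem 1 does not concern them. By Point 2, no algorithm can list the atoms of a tree-like universal model whenever one exists.

We know of no earlier non-arithmetical lower bound for *bts*. Carral et al. [2025] placed universal termination of the restricted chase in the analytical hierarchy. Their hardness comes from fairness of derivations, whereas our property depends only on the models of the rules.

Section 3 defines $\mathcal C$. Section 4 proves Points 1 and 2, and Section 5 proves Point 3. The main new idea is that *finite treewidth can force a model of disjunction-free rules to make choices, while universality checks that the choices are correct*.

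Several ingredients are borrowed. Our wells adapt the well of positivity of Gogacz and Marcinkowski [2014], and our flooding rule follows Larroque and Manière [2026]. Our detection of folded paths adapts the backward "same level" rule of Ostropolski-Nalewaja and Thomazo [2026]. The gap between universal and finitely universal models, on which we rely, was exhibited by Baget, Mugnier and Rudolph [2023].

## 2 Preliminaries

**Rules and models.** An *instance* $\mathcal I$ is a finite set of atoms over constants and variables, and $\mathsf{adom}(\mathcal I)$ is its set of terms. A *rule* has the form $B\to\exists\bar z\,H$, where $B$ and $H$ are conjunctions of constant-free atoms. Its *frontier* consists of the variables common to $B$ and $H$. Rule sets are finite, and homomorphisms fix constants.

A *model* of a knowledge base (KB) $\langle\mathcal R,\mathcal I\rangle$ is a possibly infinite atom set that satisfies $\mathcal R$ and receives a homomorphism from $\mathcal I$. It is *universal* if it maps into every model, and *finitely universal* if each of its finite subsets does.

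**The chase.** A *trigger* is a rule together with a match of its body. It is *satisfied* if the match extends to the head. *Applying* it adds its *output*, which is the image of the head with fresh terms for $\bar z$. The result of any sequence of applications starting from $\mathcal I$ maps into every model of the KB. Applying all triggers fairly yields the oblivious chase, a recursively enumerable universal model.

**bts.** A *tree decomposition* of an atom set is a tree whose nodes carry sets of terms, called *bags*. The terms of each atom must lie in a common bag, and the bags containing any given term must be connected. Its *width* is the supremum of the bag sizes minus one, and the *treewidth* is the least possible width. Graphs are treated in the same way.

As in [Ostropolski-Nalewaja and Thomazo, 2026, Definition 1], $\mathcal R$ is *bts* if every KB $\langle\mathcal R,\mathcal I\rangle$ has a universal model of finite treewidth. Our treewidth lower bound uses a standard bramble argument [Seymour and Thomas, 1993].

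**Proposition 2.** *Suppose a graph has $n$ pairwise disjoint connected sets (rows) and $n$ pairwise disjoint connected sets (columns), and every row meets every column. Then each of its tree decompositions has a bag of size at least $n$.*

*Proof.* The unions of one row and one column are connected and pairwise intersect. By the Helly property of subtrees, some bag meets all of them. A set of fewer than $n$ vertices misses some row and some column. ∎

A set of natural numbers is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by existential quantifiers over sets. It is *hyperarithmetical* if both it and its complement are $\Sigma^1_1$. Hyperarithmetical sets include all arithmetical sets and are closed under Turing reducibility.

### 2.1 Three-counter Machines with Guesses

A *machine* $\mathcal M$ has three counters over $\mathbb N$ and finitely many states, among them $\mathsf{Init}$ and $\mathsf{Halt}$. Each state other than $\mathsf{Halt}$ carries exactly one instruction:

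- $\mathrm{inc}(i,q')$ increments counter $i$ and moves to $q'$.
- $\mathrm{guess}(i,q')$ gives counter $i$ an arbitrary value and moves to $q'$.
- $\mathrm{test}(i,q',q'')$ moves to $q'$ if counter $i$ is zero, and otherwise decrements it and moves to $q''$.

We require $\mathsf{Init}$ to carry a test. A *run* starts in $\mathsf{Init}$ with arbitrary counter values, and $\mathcal M$ *diverges* if it has an infinite run. The following is a familiar effect of countable nondeterminism [Apt and Plotkin, 1986].

**Proposition 3.** *Divergence is $\Sigma^1_1$-hard. Moreover, some diverging machine has no infinite run whose sequence of states is hyperarithmetical.*

*Proof.* We use two theorems of Kleene [Rogers, 1967, Chapter 16]. It is $\Sigma^1_1$-complete whether a primitive recursive tree $T\subseteq\mathbb N^{*}$ has an infinite branch. Moreover, some such tree has infinite branches but no hyperarithmetical one.

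Given $T$, build a machine that first empties its counters. It then uses counters 1 and 2 to simulate a deterministic register machine [Minsky, 1967], which stores an initially empty sequence $\sigma$. In each round, the machine guesses a number in counter 3, reads it by repeated decrements, appends it to $\sigma$, and halts if $\sigma\notin T$.

Every round is finite, so infinite runs correspond to infinite branches. The branch is computable from the sequence of states, by counting the decrements of counter 3 in each round. ∎

## 3 The Rule Set

Let $\mathcal C=\{\mathcal R_{\mathcal M}\mid\mathcal M\text{ is a machine}\}$, where $\mathcal R_{\mathcal M}$ is given in Figure 1. The machine can be read off the rules, so $\mathcal C$ is concrete.

```text
Spine and apexes
S1  Spine(a), Apex(w) → ∃a′ S(a,a′), Spine(a′)
S2  S(a,a′) → E(a′,a)
S3  Spine(a) → Lev(a,a)
S4  Spine(a), Apex(w) → Lev(w,a)
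S5  Apex(w) → E(w,w), Long(w)
S6  Apex(w), E(w,x) → Apex(x)
S7  Apex(w), Dom(x) → Rung(w,x), Rung(x,w)

Probes
P1  Lev(u,a), S(a′,a) → ∃u′ E(u,u′)
P2  Lev(u,a), S(a′,a), E(u,u′) → Lev(u′,a′)
P3  Rung(u,v), E(u,u₁), E(v,v₁), E(v₁,v₂)
       → ∃u′,v′,v″ E(u,u′), E(v,v′), E(v′,v″), Rung(u′,v″)
P4  Lev(u,a), Root(a), E(u,u′) → Long(u)
P5  E(u,u′), Long(u′) → Long(u)

Flooding
F1  P(x) → Dom(x)   and   P(x,y) → Dom(x), Dom(y)     for every predicate P
F2  Spine(a), Long(a), Dom(x), Dom(y) → every atom over {x,y}

Answers
A1  Cᵢ(t,y), At(t,a)
       → ∃u,v Probe₀(y,u), Probe₁(y,v), Lev(u,a), Lev(v,a), Rung(u,v)
A2  Probe_b(y,u), Long(u) → Ans_b(y)
A3  Cᵢ(t,y), At(t,a), Ans_b(y), Apex(w) → Probe_b(y,w), Probe_{1−b}(y,a)

Launching simulations
L1  Spine(a) → ∃x Run(x), At(x,a)
L2  Run(x), At(x,a) → ∃x′ L(x,x′), Run(x′), At(x′,a), Well(x′)
L3  Run(x), At(x,a), Halt(x) → ∃x′ L(x′,x), Run(x′), At(x′,a)

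Wells
W1  Well(x) → ∃y Next(x,x), Ans₀(y), Conf(x,y,y,y), q(x) for every state q
W2  Well(x), Cᵢ(x,y) → ∃z Succ(y,z), Ans₁(z), Conf(x,z,z,z)
W3  Well(x), Cᵢ(x,y), Ans₁(y) → ∃z Succ(z,y), Cᵢ(x,z)

Machine
M1  Run(x) → ∃t,ȳ Next(x,t), Init(t), Conf(t,ȳ)
M2  Next(t,t′), At(t,a) → At(t′,a)
M3  Next(t,t′), Halt(t′) → Halt(t)
  if q carries inc(i,q′):
M4  q(t), Conf(t,ȳ) → ∃t′,z Stepᵢ(q′,z), Succ(yᵢ,z)
  if q carries guess(i,q′):
M5  q(t), Conf(t,ȳ) → ∃t′,z Stepᵢ(q′,z)
  if q carries test(i,q′,q″):
M6  q(t), Conf(t,ȳ), Ans₀(yᵢ) → ∃t′ Stepᵢ(q′,yᵢ)
M7  q(t), Conf(t,ȳ), Ans₁(yᵢ) → ∃t′,z Stepᵢ(q″,z), Succ(z,yᵢ)
```

*Figure 1: The rules of $\mathcal R_{\mathcal M}$, for $i\in\{1,2,3\}$ and $b\in\{0,1\}$. States are unary predicates. $\mathsf{Conf}(t,\bar y)$ abbreviates $\bigwedge_j \mathsf C_j(t,y_j)$. $\mathsf{Step}_i(p,z)$ abbreviates $\mathsf{Next}(t,t')\wedge p(t')\wedge\mathsf C_i(t',z)\wedge\bigwedge_{j\ne i}\mathsf C_j(t',y_j)$. Rules F1 and F2 range over the predicates of the figure.*

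The groups S, P and F are the *outer* rules, and the remaining groups are the *inner* rules. Rules M4–M7 are the *step* rules.

To see how they work, consider the following instance with constants $c$ and $w$:
$$\mathcal I_0=\{\mathsf{Root}(c),\mathsf{Spine}(c),\mathsf{Apex}(w)\}.$$
Rule S1 grows a *spine* $a_0=c,a_1,a_2,\dots$, and each $a_d$ launches its own simulation of $\mathcal M$. A simulation cannot test a counter by itself. It waits until the term $y$ representing the counter answers $\mathsf{Ans}_0(y)$, for "zero", or $\mathsf{Ans}_1(y)$, for "positive".

*Finite treewidth forces an answer.* Rule A1 gives $y$ two *probes*. These are $\mathsf E$-paths that descend along the spine from $a_d$, and $\mathsf{Lev}$ records their position. Rungs tie the $j$-th term of one probe to the $2j$-th term of the other, which creates large treewidth when $d$ is large. A model can escape by folding one probe onto the looped apex $w$ and laying the other on the spine. The folded probe is detected as $\mathsf{Long}$, and which probe was folded determines the answer.

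*Universality makes answers true.* Rules W1 and W2 attach a correctly answering copy of $\mathbb N$ to each *well*. A simulation whose answers are consistent with actual counter values maps into a well. It can therefore occur in a universal model, even though the rules never derived its answers.

*Universality forbids halting.* By L3, a simulation that halts needs an $\mathsf L$-predecessor, which launches another simulation. A universal model has no infinite descending $\mathsf L$-chain, so some simulation must not halt.

We now record the triggers that wells and apexes satisfy automatically. A trigger is *idle* if it is a trigger of P1 with $u$ an apex, of P3 with $u$ or $v$ an apex, or of a step rule with $t$ a well.

**Lemma 4.** *An atom set satisfying S5, S7 and F1 satisfies its idle triggers of P1 and P3. An atom set satisfying W1–W3 satisfies its idle triggers of step rules.*

*Proof.* For P1, take $u'=u$. For P3, take $(u',v',v'')=(u,v_1,v_2)$ if $u$ is an apex, and $(u_1,v,v)$ if $v$ is an apex. For a step rule, take $t'=t$ and use W1. The witness $z$ is provided by W2 for M4, is $y_i$ for M5, and is provided by W3 for M7. ∎

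Our models are assembled from *blocks*. Fix a term $a$ and a finite non-empty set $A$ of other terms. The *context* $K$ consists of $\mathsf{Spine}(a)$, $\mathsf{Lev}(a,a)$ and, for each $w\in A$, the atoms
$$\mathsf{Apex}(w),\quad \mathsf{Long}(w),\quad \mathsf{Lev}(w,a),\quad \mathsf{Rung}(w,a),\quad \mathsf{Rung}(a,w).$$
To *give a term $y$ the value $n$* is to add $\mathsf{Ans}_b(y)$, $\mathsf{Probe}_{1-b}(y,a)$ and $\mathsf{Probe}_b(y,w)$ for all $w\in A$, where $b=\min(n,1)$.

For $X\in\{\mathbb Z,\mathbb Z_{\ge0},\mathbb Z_{\ge1}\}$, the block $W_X$ has fresh terms $r_m$ and $\ell_{m,n}$, for $m\in X$ and $n\in\mathbb N$. It gives $\ell_{m,n}$ the value $n$. For all states $q$ and all $i$, it also contains
$$\begin{gathered}
\mathsf{Run}(r_m),\quad \mathsf{At}(r_m,a),\quad \mathsf{Well}(r_m),\quad \mathsf L(r_m,r_{m+1}),\quad \mathsf{Next}(r_m,r_m),\quad q(r_m),\\
\mathsf C_i(r_m,\ell_{m,n}),\quad \mathsf{Succ}(\ell_{m,n},\ell_{m,n+1}).
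\end{gathered}$$
We write $W_{\ge0}$ and $W_{\ge1}$ for the last two blocks.

Let $\rho$ be an infinite run with states $q_0,q_1,\dots$. The block $B_\rho$ extends $W_{\ge1}$ with fresh terms $r_0,t_0,t_1,\dots$ and with counter terms $y^j_i$. The three terms $y^0_i$ are fresh and distinct. The term $y^{j+1}_i$ is fresh if step $j$ increments, decrements or guesses counter $i$, and equals $y^j_i$ otherwise. Each $y^j_i$ is given the value of counter $i$ at time $j$. We add
$$\begin{gathered}
\mathsf{Run}(r_0),\quad \mathsf{At}(r_0,a),\quad \mathsf L(r_0,r_1),\quad \mathsf{Next}(r_0,t_0),\\
\mathsf{Next}(t_j,t_{j+1}),\quad \mathsf{At}(t_j,a),\quad q_j(t_j),\quad \mathsf C_i(t_j,y_i^j).
\end{gathered}$$
Finally, we add $\mathsf{Succ}(y_i^j,y_i^{j+1})$ for each increment and $\mathsf{Succ}(y_i^{j+1},y_i^j)$ for each decrement.

**Lemma 5.**

1. *$K\cup W_{\mathbb Z}$ and $K\cup B_\rho$ satisfy the inner rules. So does $K\cup W_{\ge1}$, except for the trigger of L3 at $r_1$.*
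2. *Every homomorphism from $K$ to a model of $\mathcal R_{\mathcal M}$ extends to $W_{\ge0}$.*
3. *$B_\rho$ and every finite subset of $W_{\mathbb Z}$ map into $W_{\ge0}$ by homomorphisms fixing $a$ and $A$.*
4. *$W_{\mathbb Z}$ and $B_\rho$ have tree decompositions in which every bag consists of $A$, $a$ and at most five other terms.*

*Proof.* (1) Every counter term has exactly one value. Rule A1 is witnessed by $(u,v)=(w,a)$ or $(a,w)$ for any $w\in A$. Rule A2 holds because $a$ is not $\mathsf{Long}$, and A3 holds by construction.

At a well $r_m$, the terms $\ell_{m,n}$ witness W1–W3. Its $\mathsf{Next}$-loop takes care of M1–M3, and Lemma 4 of the step rules. Rules L1–L3 are witnessed along the $\mathsf L$-chain, with the stated exception.

In $B_\rho$, the term $t_0$ witnesses M1 for $r_0$, and M2 holds by construction. Neither $r_0$ nor any $t_j$ satisfies $\mathsf{Halt}$, so M3 and L3 ask for nothing more. Each $t_j$ has one state and one term per counter, and the answers are true. Hence the only step trigger at $t_j$ is the one for the step taken by $\rho$, and $t_{j+1}$ witnesses it.

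(2) Rules L1 and L2 provide an infinite $\mathsf L$-walk of wells attached to the image of $a$. Map $r_0,r_1,\dots$ along it. Rules W1 and W2 provide images for the $\ell_{m,n}$, and A3 provides their $\mathsf{Probe}$-atoms.

(3) For $B_\rho$, fix $W_{\ge1}$ and $r_0$, send every $t_j$ to $r_0$, and send each $y^j_i$ of value $n$ to $\ell_{0,n}$. For a finite subset of $W_{\mathbb Z}$, shift the index $m$ upwards.

(4) We omit $A$ and $a$ from the bags. The wells use a path of bags $\{r_m,r_{m+1}\}$, to each of which we attach a path of bags $\{r_m,\ell_{m,n},\ell_{m,n+1}\}$.

For $B_\rho$, attach to $\{r_1,r_2\}$ a path starting with $\{r_0,r_1,t_0\}$. For each $j$, it continues with $\{t_j,t_{j+1}\}\cup\bar y^j$ and then $\{t_{j+1}\}\cup\bar y^j\cup\bar y^{j+1}$. A step replaces at most one counter term, so these bags have at most five terms. ∎

## 4 Σ¹₁-Completeness of *bts*-Recognition

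We show that $\mathcal R_{\mathcal M}$ is *bts* exactly when $\mathcal M$ diverges. One direction uses only $\mathcal I_0$ (Theorem 8), while the other must handle every instance (Theorem 12).

### 4.1 From Tree-Like Universal Models to Infinite Runs

The first lemma shows that finite treewidth forces answers.

**Lemma 6.** *Let $\mathcal N$ be a model of $\mathcal R_{\mathcal M}$ of treewidth at most $k$, and put $n=3k+4$ and $d=n2^n$. Let $a_0,\dots,a_d$ be distinct terms such that $\mathsf{Root}(a_0)$ and all $\mathsf S(a_j,a_{j+1})$ hold in $\mathcal N$. If $\mathsf C_i(t,y)$ and $\mathsf{At}(t,a_d)$ hold, then $\mathsf{Ans}_0(y)$ or $\mathsf{Ans}_1(y)$ holds.*

*Proof.* Let $u_0,v_0$ be witnesses for A1. We extend them to $\mathsf E$-walks $u_0,\dots,u_{d/2}$ and $v_0,\dots,v_d$ such that
$$\mathsf{Lev}(u_j,a_{d-j}),\qquad \mathsf{Lev}(v_j,a_{d-j}),\qquad \mathsf{Rung}(u_j,v_{2j}).$$
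Suppose $u_j$ and $v_{2j}$ are chosen and $2j<d$. By P1 and P2, there are $\mathsf E$-walks of length one from $u_j$ and of length two from $v_{2j}$. Rule P3 then supplies $u_{j+1},v_{2j+1},v_{2j+2}$, and P2 supplies their $\mathsf{Lev}$-atoms.

If two of the $u_j$ coincide, there is an infinite $\mathsf E$-walk $x_0=u_0,x_1,\dots$. Rule P2 gives $\mathsf{Lev}(x_d,a_0)$, so P4 gives $\mathsf{Long}(x_d)$. Then P5 gives $\mathsf{Long}(u_0)$, and A2 gives $\mathsf{Ans}_0(y)$. Likewise, a repetition among the $v_j$ gives $\mathsf{Ans}_1(y)$.

Suppose that neither walk has a repetition. Let $H$ be the graph with distinct vertices $\alpha_j,\nu_j$ for $0\le j\le d$ and $\mu_j$ for $0\le j\le d/2$. Its edges are
$$\alpha_j\alpha_{j+1},\qquad \alpha_j\mu_j,\qquad \mu_j\nu_{2j},\qquad \nu_j\alpha_j.$$
Map $\alpha_j,\mu_j,\nu_j$ to $a_{d-j},u_j,v_j$ respectively. The ends of each edge are sent into a common atom, and every term has at most three preimages. Taking preimages of bags therefore yields a tree decomposition of $H$ with bags of size at most $3(k+1)<n$.

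For $0\le e<n$, take the row $\{\alpha_j\mid 2^en\le j<2^{e+1}n\}$. For $n\le j<2n$, take as a column the path
$$\alpha_j,\ \mu_j,\ \nu_{2j},\ \alpha_{2j},\ \mu_{2j},\ \nu_{4j},\ \dots,\ \alpha_{2^{n-1}j}.$$
For such $j$, the number $2^ej$ lies in $[2^en,2^{e+1}n)$. Hence these numbers are pairwise distinct, the columns are disjoint, and every column meets every row. This contradicts Proposition 2. ∎

A universal model inherits constraints from every model into which it maps. The next lemma provides the model we need. Its treewidth is irrelevant.

**Lemma 7.** *The KB $\langle\mathcal R_{\mathcal M},\mathcal I_0\rangle$ has a model $\mathcal G$ without $\mathsf S$-cycles, with functions $\mathrm{rank}$ and $\mathrm{val}$ from its terms to $\mathbb N$, such that:*

- *$\mathsf L(x,x')$ implies $\mathrm{rank}(x)<\mathrm{rank}(x')$;*
- *$\mathsf{Succ}(y,z)$ implies $\mathrm{val}(z)=\mathrm{val}(y)+1$;*
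- *$\mathsf{Ans}_0(y)$ implies $\mathrm{val}(y)=0$, and $\mathsf{Ans}_1(y)$ implies $\mathrm{val}(y)>0$.*

*Proof.* Let $A=\{w\}$ and $a_0=c$, and take fresh terms $a_1,a_2,\dots$. Start from $\mathcal I_0\cup\{\mathsf E(w,w)\}$. For every $d\ge0$, add $\mathsf S(a_d,a_{d+1})$, $\mathsf E(a_{d+1},a_d)$, and a copy of $K\cup W_{\ge1}$ with $a=a_d$.

Extend this copy by a simulation that never receives an answer. It has fresh terms $r_0,t,y,u_0,\dots,u_d,v_0,\dots,v_d$ and the following atoms, for all indices in range:
$$\begin{gathered}
\mathsf{Run}(r_0),\quad \mathsf{At}(r_0,a_d),\quad \mathsf L(r_0,r_1),\quad \mathsf{Next}(r_0,t),\quad \mathsf{At}(t,a_d),\quad \mathsf{Init}(t),\quad \mathsf C_i(t,y),\\
\mathsf{Probe}_0(y,u_0),\quad \mathsf{Probe}_1(y,v_0),\quad \mathsf E(u_j,u_{j+1}),\quad \mathsf E(v_j,v_{j+1}),\\
\mathsf{Lev}(u_j,a_{d-j}),\quad \mathsf{Lev}(v_j,a_{d-j}),\quad \mathsf{Rung}(u_j,v_{2j}).
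\end{gathered}$$
Close the result under F1 and S7 to obtain $\mathcal G$.

The S-rules, F1, P1 and P2 hold by construction. Rule P3 holds for the listed rungs by construction, and for the rungs involving $w$ by Lemma 4.

The terms $u$ with $\mathsf{Lev}(u,c)$ are $c$, $w$ and the last terms of the probes. Among them only $w$ has an $\mathsf E$-successor, and $w$ is its own only $\mathsf E$-predecessor. Thus P4 and P5 hold with $w$ as the only $\mathsf{Long}$ term, and F2 has no trigger.

The inner rules hold on each copy of $W_{\ge1}$ by Lemma 5(1), with $r_0$ supplying the missing predecessor. The added atoms satisfy L2, M1, M2 and A1. They trigger no other inner rule: $r_0$ and $t$ are neither wells nor halting, $u_0$ and $v_0$ are not $\mathsf{Long}$, $y$ has no answer, and $\mathsf{Init}$ carries a test.

In every copy, put $\mathrm{rank}(r_m)=m$ and $\mathrm{val}(\ell_{m,n})=n$. Let both functions be $0$ elsewhere. ∎

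**Theorem 8.** *If $\langle\mathcal R_{\mathcal M},\mathcal I_0\rangle$ has a universal model $\mathcal N$ of finite treewidth, then $\mathcal M$ diverges. If the terms of $\mathcal N$ are coded by natural numbers, then the sequence of states of some infinite run is computable from $\mathcal N$.*

*Proof.* Pull back $\mathrm{rank}$ and $\mathrm{val}$ along a homomorphism from $\mathcal N$ to $\mathcal G$. The three implications of Lemma 7 then hold in $\mathcal N$, which also has no $\mathsf S$-cycle. By S1, it contains an $\mathsf S$-path $a_0=c,a_1,\dots$ of distinct $\mathsf{Spine}$ terms. Take $d$ as in Lemma 6.

By L1, some term $x$ satisfies $\mathsf{Run}(x)$ and $\mathsf{At}(x,a_d)$. Choose one of least rank. Then $\mathsf{Halt}(x)$ fails, since otherwise L3 would provide such a term of smaller rank.

We construct a $\mathsf{Next}$-walk $x,t_0,t_1,\dots$, states $q_j$ and triples $\bar y^j$ such that $q_j(t_j)$ and $\mathsf{Conf}(t_j,\bar y^j)$ hold, and the configurations $(q_j,\mathrm{val}(\bar y^j))$ form a run. Rule M1 provides stage $0$.

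Suppose stage $j$ is constructed. By M2 we have $\mathsf{At}(t_j,a_d)$. By M3 and the choice of $x$, the state $q_j$ is not $\mathsf{Halt}$.

- If $q_j$ carries an increment or a guess, witnesses for M4 or M5 provide a correct next configuration.
- If $q_j$ tests counter $i$, Lemma 6 gives an atom $\mathsf{Ans}_b(y^j_i)$, which agrees with $\mathrm{val}(y^j_i)$. Witnesses for M6 or M7, according to $b$, provide the correct next configuration.

The run is therefore infinite. Once $x$ is fixed, the construction only searches $\mathcal N$ for answers and witnesses that are known to exist. It never evaluates $\mathrm{val}$. Hence $(q_j)_j$ is computable from $\mathcal N$. ∎

### 4.2 From Infinite Runs to Tree-Like Universal Models

Fix an arbitrary instance $\mathcal I$, which may use all the predicates of Figure 1. Call it *flooded* if $\langle\mathcal R_{\mathcal M},\mathcal I\rangle$ entails $\exists a\,(\mathsf{Spine}(a)\wedge\mathsf{Long}(a))$.

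**Lemma 9.** *If $\mathcal I$ is flooded, the KB has a universal model whose terms are those of $\mathcal I$.*

*Proof.* Let $D$ be the set of terms occurring in $\mathcal I$ under a predicate of $\mathcal R_{\mathcal M}$. It is non-empty because $\mathcal I$ is flooded. Add to $\mathcal I$ all atoms over $D$ with these predicates. The result satisfies every rule, and it maps into every model by F1 and F2. ∎

Now suppose that $\mathcal I$ is not flooded. We first chase it without growing the spine.

Let $A\subseteq\mathsf{adom}(\mathcal I)$ be the least set that contains the $\mathsf{Apex}$ terms of $\mathcal I$ and is closed under $\mathsf E$-successors and $\mathsf S$-predecessors in $\mathcal I$. First use S2 and S6 to mark every term of $A$ as an apex. Then fairly apply all non-idle triggers of all rules except S1. Call the result $\mathcal J$, and call its terms outside $\mathsf{adom}(\mathcal I)$ *nulls*.

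**Lemma 10.** *The atom set $\mathcal J$ maps into every model of the KB and satisfies all rules except possibly S1. Its apexes are the terms of $A$, and none of its $\mathsf{Spine}$ terms is a null or is $\mathsf{Long}$. It has a tree decomposition in which every bag consists of $\mathsf{adom}(\mathcal I)$ and at most six nulls.*

*Proof.* Since $\mathcal J$ is obtained by applying triggers, it maps into every model. As $\mathcal I$ is not flooded, no $\mathsf{Spine}$ term is $\mathsf{Long}$, and F2 is never applied. Fairness and Lemma 4 give satisfaction of all rules other than S1.

The following invariants hold throughout the derivation.

(a) All apexes and all their $\mathsf E$-successors lie in $A$. This follows from the definition of $A$, because the triggers that would give an apex a fresh $\mathsf E$-successor are idle.

(b) No null occurs in a $\mathsf{Spine}$-, $\mathsf{Root}$- or $\mathsf S$-atom, or as the second argument of $\mathsf{Lev}$ or $\mathsf{At}$. Indeed, the first three predicates are never derived, and these second arguments are only copied from the positions just listed.

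(c) If $t$ is not a well, the atoms $\mathsf C_i(t,\cdot)$ all belong to $\mathcal I$, or all belong to the output that created $t$. Indeed, only W1–W3 add such atoms to an existing $t$. Note also that every well is a well from the moment it appears.

We claim that, for each applied trigger, the nulls in the image of its frontier, if there are any, occur together in one earlier output. For step rules this follows from (c). For P3, W2, W3 and F1, the frontier lies within one body atom. For every other rule, (a) and (b) leave at most one frontier variable that can be mapped to a null.

Take a root bag $\mathsf{adom}(\mathcal I)$. Give each applied trigger a bag consisting of $\mathsf{adom}(\mathcal I)$ and the terms of its output. Attach it to the bag of the earlier output given by the claim, or to the root if the image of its frontier contains no null. Each null of a bag is either fresh there or present in the parent bag, so this is a tree decomposition. No rule head has more than six variables. ∎

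It remains to grow the spine. For a block $B$, define $\mathcal J[B]$ as follows. If $A$ is empty, let $\mathcal J[B]=\mathcal J$. Otherwise, for each $\mathsf{Spine}$ term $a_0$ of $\mathcal J$, take fresh terms $a_1,a_2,\dots$. For every $d\ge1$, add $\mathsf S(a_{d-1},a_d)$, $\mathsf E(a_d,a_{d-1})$, and a fresh copy of $K\cup B$ with $a=a_d$. Finally, close under F1 and S7.

**Lemma 11.** *The atom set $\mathcal J[W_{\ge0}]$ maps into every model of the KB. If $B$ is $W_{\mathbb Z}$ or some $B_\rho$, then $\mathcal J[B]$ is a model of the KB of treewidth at most $|\mathsf{adom}(\mathcal I)|+5$.*

*Proof.* If $A$ is empty, S1 has no trigger and Lemma 10 suffices. Assume that $A$ is non-empty.

A homomorphism from $\mathcal J$ to a model extends to the new spine terms and their contexts by the S-rules and F1. It then extends to the copies of $W_{\ge0}$ by Lemma 5(2). The atoms added by the final closure are preserved because the target satisfies F1 and S7. This proves the first claim.

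We next check the outer rules in $\mathcal J[B]$. No $\mathsf{Apex}$-, $\mathsf{Root}$- or $\mathsf{Long}$-atom has been added to $\mathcal J$. No term of $\mathcal J$ has gained an $\mathsf E$-successor or an $\mathsf S$-predecessor. The S-rules and F1 hold by construction, and F2 has no trigger. The probe rules hold as follows.

- The new $\mathsf{Lev}$-atoms are $\mathsf{Lev}(a_d,a_d)$ and $\mathsf{Lev}(w,a_d)$, for $d\ge1$ and $w\in A$. Their first arguments have $\mathsf E$-successors, so P1 holds.
- For these atoms, P2 requires $\mathsf{Lev}(a_{d-1},a_{d-1})$ and atoms $\mathsf{Lev}(w',a_{d-1})$ with $w'\in A$. All are present, by S3 and S4 in $\mathcal J$ when $d=1$.
- Every new rung involves an apex, so every new trigger of P3 is idle and Lemma 4 applies.
- Rule P4 has no new trigger. Neither has P5, because no $a_d$ with $d\ge0$ is $\mathsf{Long}$.

Among the inner rules, L1 holds in $\mathcal J$ and in each copy. In the body of any other inner rule, set aside the $\mathsf{Apex}$- and $\mathsf{Long}$-atoms. The remaining atoms are connected through positions which, in a block, hold only terms private to that block. They are therefore all matched in $\mathcal J$, or all in one copy of $B$.

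In the first case, the whole match lies in $\mathcal J$. In the second, it lies in that copy together with its context. Lemmas 10 and 5(1) show that the trigger is satisfied.

For the treewidth, attach to the root of the decomposition of $\mathcal J$ one path of bags $\{a_{d-1},a_d\}$ for each new spine. Attach to its $d$-th bag the decomposition of the $d$-th block from Lemma 5(4). Add $\mathsf{adom}(\mathcal I)$ to all bags, which also covers the rungs involving apexes. Every bag has at most $|\mathsf{adom}(\mathcal I)|+6$ terms. ∎

**Theorem 12.** *If $\mathcal M$ diverges, then every KB $\langle\mathcal R_{\mathcal M},\mathcal I\rangle$ has a universal model of treewidth at most $|\mathsf{adom}(\mathcal I)|+5$.*

*Proof.* If $\mathcal I$ is flooded, use Lemma 9. Otherwise, let $\rho$ be an infinite run. By Lemma 11, $\mathcal J[B_\rho]$ is a model of the required treewidth. By Lemma 5(3), it maps into $\mathcal J[W_{\ge0}]$, which maps into every model. ∎

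### 4.3 Complexity and Non-Computability

Theorems 8 and 12 show that the following are equivalent:

- $\mathcal M$ diverges;
- $\mathcal R_{\mathcal M}$ is *bts*;
- $\langle\mathcal R_{\mathcal M},\mathcal I_0\rangle$ has a universal model of finite treewidth;
- $\langle\mathcal R_{\mathcal M},\mathcal I_0\rangle$ has a universal model of treewidth at most $7$.

By Proposition 3, all four properties are $\Sigma^1_1$-hard. In particular, the hardness survives fixing both the instance and the width.

For the upper bound, consider an arbitrary KB. If it has a universal model of finite treewidth, then it has a countable one: start from the image of the instance, close under a choice of witnesses, and take the induced atom set.

The property can thus be stated as the existence of a number $k$ and four countable objects:

- an atom set satisfying the rules;
- a homomorphism from the instance into this set;
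- a tree decomposition of this set of width at most $k$;
- a homomorphism from this set into the oblivious chase.

All these requirements are arithmetical in the objects, so the property is $\Sigma^1_1$. This class is closed under universal quantification over natural numbers, hence over instances. So *bts* is $\Sigma^1_1$, which proves Point 1 of Theorem 1.

For Point 2, take the diverging machine $\mathcal M$ from the second part of Proposition 3. The rule set $\mathcal R_{\mathcal M}$ is *bts* by Theorem 12. If $\langle\mathcal R_{\mathcal M},\mathcal I_0\rangle$ had a hyperarithmetical universal model of finite treewidth, Theorem 8 would yield an infinite run with a hyperarithmetical sequence of states. This contradicts the choice of $\mathcal M$.

## 5 Decidability of BCQ Entailment

Point 3 of Theorem 1 remains. A BCQ sees only a finite part of a model, so it cannot detect an infinite descending $\mathsf L$-chain. This lets us use the block $W_{\mathbb Z}$, which exists whether or not $\mathcal M$ diverges.

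**Lemma 13.** *For every machine $\mathcal M$ and instance $\mathcal I$, the KB $\langle\mathcal R_{\mathcal M},\mathcal I\rangle$ has a finitely universal model of treewidth at most $|\mathsf{adom}(\mathcal I)|+5$.*

*Proof.* The flooded case is Lemma 9. Otherwise, $\mathcal J[W_{\mathbb Z}]$ is a model of the required treewidth by Lemma 11. By Lemma 5(3), each of its finite subsets maps into $\mathcal J[W_{\ge0}]$, and hence into every model. ∎

A finitely universal model satisfies exactly the entailed BCQs. Therefore a BCQ $q$ is not entailed if and only if the first-order sentence $\mathcal R_{\mathcal M}\wedge\mathcal I\wedge\neg q$ has a model of treewidth at most $|\mathsf{adom}(\mathcal I)|+5$.

Given a first-order sentence and a number $k$, it is decidable whether the sentence has a possibly infinite model of treewidth at most $k$ [Courcelle, 1989; see also Feller et al., 2025]. This decides BCQ entailment uniformly over $\mathcal C$ and completes the proof of Theorem 1.

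## 6 Conclusion

When *bts* is defined through universal models, recognizing it is $\Sigma^1_1$-complete, and decidability of BCQ entailment does not lower this complexity. The models promised by the definition may all be non-computable, so no algorithm can build them in general.

Finitely universal models, which suffice for answering BCQs, behave quite differently on our class: tree-like ones always exist. We leave open the exact complexity of the variant of *bts* defined through them. We also leave open whether Theorem 1 has an analogue for universal models of finite cliquewidth.
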